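# A LINESEARCH ON THE OBJECTIVE CAN GIVE THE REDUCED GRADIENT METHOD THE CHEBYSHEV RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized reduced gradient method sizes its step by minimizing the objective along a tangent line. Gabay and Luenberger replaced the objective by the Lagrangian in order to recover the Kantorovitch rate. We study the original rule, with exact restoration and steps that pass the descent test, when the constraints add curvature along the flattest direction of the reduced problem and remove it along the stiffest. With two independent variables, the local rate from almost every starting point is exactly the Chebyshev rate of the restricted Hessian of the objective. With any number of independent variables, we treat a quadratic model whose constraint is curved along these two directions only and whose extreme eigenvalues are isolated. As the curvature tends to zero, the rate from almost every starting point is at least as good as the Chebyshev rate of the reduced Hessian, up to a vanishing error. For curvature of finite size, the number of iterations per digit is at most of the order of the square root of the condition number. Both bounds are independent of the dimension.

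**1. Introduction.** A gradient method is determined by its rule for the step size. If the step minimizes the function along the gradient, the error in the objective is asymptotically multiplied at each iteration by at most the Kantorovitch ratio $((\kappa-1)/(\kappa+1))^2$, where $\kappa$ is the condition number of the Hessian. The order of this estimate is typical: for a quadratic with an eigenvalue in the middle of its spectrum, almost every starting point requires of the order of $\kappa$ iterations per digit [3], [15]. The Chebyshev and conjugate gradient methods guarantee instead the ratio

$$\rho(\kappa)=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2,$$

which corresponds to the order of $\sqrt\kappa$ iterations per digit.

Under nonlinear equality constraints, two Hessians compete. The error is governed by the restriction $\Phi$ of the Hessian of the Lagrangian to the tangent subspace. The generalized reduced gradient method (GRG) of Abadie and Carpentier [2], in the form described in [8, § 3.5], minimizes the objective along a tangent line before restoring feasibility. Its step is therefore governed by the restriction $A$ of the Hessian of the objective. Gabay and Luenberger [8] removed this discrepancy by searching on the Lagrangian, and so obtained the Kantorovitch ratio of $\Phi$, which they called the natural rate. They reported an example in which GRG is slower, and attributed the loss to $A$ being worse conditioned than $\Phi$. They did not determine the rate of GRG.

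This paper asks what that rate is, and whether it can be better than the natural one. We show that it can be better by an order of magnitude, in a situation where $A$ is the worse conditioned matrix. The relevant quantity is the curvature term $C=\Phi-A$. We suppose that it is positive on the lowest eigenvector of $\Phi$ and negative on the highest, and that the steps are short enough to pass the descent test.

With two independent variables these are open conditions. For every smooth problem satisfying them, the rate from almost every nearby starting point is exactly $\rho(b/a)$, where $a<b$ are the eigenvalues of $A$ (Theorem 1).

With more independent variables we consider a quadratic model in which $C$ is diagonal in the eigenbasis of $\Phi$ and vanishes on the intermediate eigenvectors. If $C$ is small and the extreme eigenvalues are isolated, the rate from almost every starting point is at most $\rho(\kappa)+o(1)$ as $C\to0$ (Theorem 2). Thus an arbitrarily small departure from the exact linesearch accelerates the method fully. A bound of square-root order persists for curvature of finite size (Theorem 3). Neither bound depends on the dimension.

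Acceleration by step sizes alone is known when the steps are prescribed from bounds on the spectrum. Young [14] used Chebyshev nodes. Pronzato and Zhigljavsky [12] and Kalousek [10] used inverse steps with the arcsine distribution, and Altschuler and Parrilo [4] extended this to separable convex functions. For rules based on a perturbed linesearch, chaotic behavior and fast convergence have been observed numerically by Pronzato, Wynn and Zhigljavsky [11], Raydan and Svaiter [13], and van den Doel and Ascher [7]. The rule studied here is deterministic and monotone, has no memory, and is given no spectral bounds. In two dimensions it generates the arcsine distribution by itself.

In § 3 we compute the predecessors of an iterate and obtain an explicit invariant measure. The computation is a relative of Boole's identity [6]; see [1] for the ergodic theory of Boole's transformation and of inner functions. Volume estimates in logarithmic coordinates have also been used by Gu [9], for cyclic gradient methods. We treat two independent variables in § 4 and any number in § 5, and compare the two step sizes in § 6.

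**2. Notation.** We consider the problem

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^3$ and $d=n-m\ge2$. We fix a solution $x^*$ and a partition $x=(x_B,x_R)$ for which $\nabla_Bh(x^*)$ is invertible. Near $x^*$ the feasible set is a graph $x_B=\psi(x_R)$. The *reduced gradient* $r$ is the gradient of $\phi(x_R)=f(\psi(x_R),x_R)$, and $T$ is the Jacobian of $x_R\mapsto(\psi(x_R),x_R)$.

Let $F$ and $L$ be the Hessians of the objective and of the Lagrangian. At $x^*$ we set

$$\Phi={}^tTLT,\qquad A={}^tTFT,\qquad C=\Phi-A.$$

Then $\Phi$ is the Hessian of $\phi$ [8, § 3.1]. We assume that $\Phi$ has distinct eigenvalues $0<\mu_1<\dots<\mu_d$, and we put $\kappa=\mu_d/\mu_1$. Components are taken in an orthonormal eigenbasis $e_1,\dots,e_d$ of $\Phi$. The extreme eigenvalues of $A$ are $a\le b$.

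The *rate* from a feasible point $x^0$ is

$$\mathcal R(x^0)=\limsup_{k\to\infty}\,\bigl(f(x^k)-f(x^*)\bigr)^{1/k}.$$

"Almost every" refers to Lebesgue measure on the independent variables. For a function $u$ of the reduced gradient, we write $[u]_k=k^{-1}\sum_{l<k}u(r^l)$.

**3. The objective step size.**

**3.1. The algorithm and its quadratic model.** The method depends on a parameter $\sigma\in(0,\frac12)$. Restoration is taken to be exact.

GRG ALGORITHM.

*Step* 0. Choose a feasible $x^0$ and set $k=0$.

*Step* 1. Evaluate $r^k$ and $T^k$; stop if $r^k=0$.

*Step* 2. Let $\theta_k$ be the smallest positive local minimizer of $\theta\mapsto f(x^k-\theta T^kr^k)$.

*Step* 3. Set $x_R^{k+1}=x_R^k-\theta_kr^k$ and $x_B^{k+1}=\psi(x_R^{k+1})$.

*Step* 4. If $f(x^{k+1})>f(x^k)-\sigma\theta_k|r^k|^2$, reduce $\theta_k$ and return to Step 3.

*Step* 5. Increase $k$ by one and return to Step 1.

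We assume throughout that

$$2(1-\sigma)A-\Phi\ \text{ is positive definite.}\tag{1}$$

In particular $a>0$.

The simplest problem with given matrices $A$ and $C$ has one basic variable:

$$\text{(Q)}\qquad \text{Minimize } \tfrac12\langle x_R,Ax_R\rangle+x_B\quad\text{subject to } x_B=\tfrac12\langle x_R,Cx_R\rangle .$$

Here $r=\Phi x_R$, and $2\phi$ equals $\mathcal E(r)=\langle r,\Phi^{-1}r\rangle$. Along the tangent line the objective is $\phi-\theta|r|^2+\frac12\theta^2\langle r,Ar\rangle$. Steps 2 and 3 therefore give $\theta_k=1/\beta(r^k)$ and $r^{k+1}=G(r^k)$, where

$$\beta(r)=\frac{\langle r,Ar\rangle}{|r|^2},\qquad G(r)=r-\frac{\Phi r}{\beta(r)}.\tag{2}$$

The ratio of this step to the Lagrangian step is $\omega(r)=\langle r,\Phi r\rangle/\langle r,Ar\rangle$. The objective decreases by $\theta|r|^2(1-\omega/2)$, so by (1) the step is never reduced in Step 4. The relative decrease is

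$$\Delta(r)=1-\frac{\mathcal E(G(r))}{\mathcal E(r)}=\omega(2-\omega)\,\frac{|r|^4}{\langle r,\Phi r\rangle\,\mathcal E(r)}.\tag{3}$$

**3.2. The predecessors of an iterate.** Our structural hypothesis is

$$\text{(S)}\qquad C_{11}>0>C_{dd},\qquad Ce_i=0\quad\text{for }1<i<d .$$

For $d=2$ its second part is empty. Under (S) the following numbers are positive:

$$\gamma_1=C_{11}(\mu_d-\mu_1),\qquad \gamma_d=-C_{dd}(\mu_d-\mu_1),\qquad \gamma_i=(\mu_i-\mu_1)(\mu_d-\mu_i)\quad(1<i<d).$$

Let $\Omega$ be the set of vectors with no zero component. Let $\nu$ be the measure on $\Omega$ with density

$$w(r)=|r|^{-2}\prod_{1<i<d}|r_i|^{-1}.$$

PROPOSITION 1 (Predecessors). *Assume* (S). *Each $s\in\Omega$ has exactly $d+1$ preimages $\Gamma_0(s),\dots,\Gamma_d(s)$ under $G$. They lie in $\Omega$ and depend smoothly on $s$, and the numbers $\beta_j=\beta(\Gamma_j(s))$ are distinct. There are positive weights $p_j(s)$, homogeneous of degree zero and of sum one, such that for $|s|=1$*

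$$\sum_{j=0}^d\frac{p_j}{z-\beta_j}=\frac1{\Theta(z)},\qquad \Theta(z)=z-\mu_1-\mu_d+\langle s,(\Phi+C)s\rangle-\sum_{i=1}^d\frac{\gamma_is_i^2}{z-\mu_i}.\tag{4}$$

*Moreover, at $r=\Gamma_j(s)$,*

$$|\det DG(r)|=\frac{w(r)}{p_j(s)\,w(s)}.\tag{5}$$

*Proof.* By homogeneity we take $|s|=1$. If $G(r)=s$, then $\beta=\beta(r)$ differs from every $\mu_i$, and

$$r_i=\frac{\beta}{\beta-\mu_i}\,s_i.\tag{6}$$

Put $\Psi(z)=\langle y,(z-A)y\rangle$ with $y=(z-\Phi)^{-1}s$. By (2), the preimages correspond exactly to the real zeros of $\Psi$ other than the $\mu_i$. Such a zero is a Rayleigh quotient of $A$, and hence is positive.

Since $z-A=z-\Phi+C$, hypothesis (S) gives

$$\Psi(z)=\sum_i\frac{s_i^2}{z-\mu_i}+\frac{C_{11}s_1^2}{(z-\mu_1)^2}+\frac{2C_{1d}s_1s_d}{(z-\mu_1)(z-\mu_d)}+\frac{C_{dd}s_d^2}{(z-\mu_d)^2}.$$

The function $(z-\mu_1)(z-\mu_d)\Psi(z)$ has only simple poles, with residue $-\gamma_is_i^2$ at $\mu_i$. Its expansion at infinity shows that it equals $\Theta$. It increases from $-\infty$ to $+\infty$ on each of the $d+1$ intervals determined by the poles, so it has one simple zero $\beta_j$ in each. The partial fraction expansion of $1/\Theta$ gives (4) with $p_j=1/\Theta'(\beta_j)>0$, and letting $z\to\infty$ shows that $\sum p_j=1$.

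For the Jacobian, we have

$$DG=I-\frac{\Phi}{\beta}+\frac{\Phi r\,{}^t\nabla\beta}{\beta^2},\qquad \nabla\beta=\frac{2(A-\beta)r}{|r|^2},\qquad \langle\nabla\beta,r\rangle=0.$$

The determinant formula for a rank-one update yields

$$\det DG=\Bigl(1-\frac{2\langle(\beta-A)r,(\beta-\Phi)^{-1}r\rangle}{|r|^2}\Bigr)\prod_{i=1}^d\frac{s_i}{r_i}=\frac{\beta^2\Psi'(\beta)}{|r|^2}\prod_{i=1}^d\frac{s_i}{r_i}.$$

By (6), $\Theta'(\beta)=\beta^2\Psi'(\beta)\,s_1s_d/(r_1r_d)$. Substitution gives (5). □

We denote the mean over the predecessors by

$$\mathcal Mu(s)=\sum_jp_j(s)\,u(\Gamma_j(s)).$$

The complement of $G^{-1}(\Omega)$ is contained in the coordinate hyperplanes and the quadrics $\beta(r)=\mu_i$. These are null sets, because $A_{11}<\mu_1$. By (5) and a change of variables, $\int u\,d\nu=\int\mathcal Mu\,d\nu$ for $u\ge0$. Hence $G$ preserves $\nu$, and almost every orbit stays in $\Omega$. Iterating the change of variables, we obtain for every Borel function $U\ge0$

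$$\int U(r^0,\dots,r^k)\,d\nu(r^0)=\int\mathsf E_sU\,d\nu(s).\tag{7}$$

Here $\mathsf E_s$ refers to the Markov chain that starts at $r^k=s$ and moves backward from $r^l$ to $r^{l-1}=\Gamma_j(r^l)$ with probability $p_j(r^l)$.

**3.3. Time averages.** For $d>2$ the measure induced by $\nu$ on directions is infinite, so the usual ergodic theorem does not identify time averages. The next result takes its place.

PROPOSITION 2 (Balance). *Assume* (S), *and let $u$ be a bounded Borel function on $\Omega$. Then $[\mathcal Mu-u]_k\to0$ along almost every orbit of $G$.*

*Proof.* Let $\mathcal K_N$ be the set where $e^{-N^2}\le|r_i|\le e^{N^2}$ for all $i$. Since $w(r)\le\prod_{i=1}^d|r_i|^{-1}$, we have $\nu(\mathcal K_N)\le(4N^2)^d$. We first show that almost every orbit satisfies $r^k\in\mathcal K_{2k}$ for all large $k$.

Let $\mathcal X_N=\{r\in\mathcal K_N:G(r)\notin\mathcal K_{N+1}\}$. The map $G$ multiplies $r_i$ by the bounded factor $1-\mu_i/\beta$. For large $N$, a point of $\mathcal X_N$ therefore satisfies $|\beta(r)-\mu_i|\le be^{-2N}$ for some $i$.

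Fix $r_2,\dots,r_d$ and write $r_1=(r_2^2+\dots+r_d^2)^{1/2}\tan t$. Then $w\,dr_1\le dt\prod_{l\ge2}|r_l|^{-1}$. As a function of $t$, the difference $\beta-\mu_i$ has the form $\alpha_0+\alpha_1\cos(2t-t_0)$, and its value at $t=\pi/2$ is $A_{11}-\mu_i\le-C_{11}$. If it is somewhere smaller than $C_{11}/2$ in modulus, then $|\alpha_1|\ge C_{11}/4$. It follows that the set of $t$ with $|\beta-\mu_i|\le be^{-2N}$ has length $O(e^{-N})$. Hence $\nu(\mathcal X_N)=O(N^{2d}e^{-N})$.

By invariance, the points $r^0\in\mathcal K_N$ for which $r^k\notin\mathcal K_{N+k}$ for some $k$ have measure at most $\sum_{l\ge N}\nu(\mathcal X_l)$. This tends to zero, and the $\mathcal K_N$ increase to $\Omega$. So for almost every $r^0$ there is an $N$ with $r^k\in\mathcal K_{N+k}$ for all $k$, which proves the claim.

Now suppose $|u|\le1$, and put

$$S_k=\sum_{l=1}^k\bigl(u(r^{l-1})-\mathcal Mu(r^l)\bigr).$$

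For the backward chain, this is a sum of martingale differences bounded by 2. Azuma's inequality [5] bounds the probability that $|S_k|>\varepsilon k$ by $2e^{-\varepsilon^2k/8}$, uniformly in $s$. By (7),

$$\nu\{r^0:\ |S_k|>\varepsilon k,\ r^k\in\mathcal K_{2k}\}\le2e^{-\varepsilon^2k/8}\,\nu(\mathcal K_{2k}).$$

The right side is summable. The Borel–Cantelli lemma and the claim give $S_k/k\to0$ almost everywhere. Finally, $S_k=-k[\mathcal Mu-u]_k+O(1)$. □

**4. Two independent variables.** For $d=2$ the rate can be found exactly, for the nonlinear problem itself.

THEOREM 1 (Exact local rate). *Let $d=2$, and assume* (1) *and $C_{11}>0>C_{22}$. For almost every feasible $x^0$ in a neighborhood of $x^*$, the GRG algorithm applied to* (P) *never reduces its step, and*

$$\lim_{k\to\infty}\bigl(f(x^k)-f(x^*)\bigr)^{1/k}=\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^2 .$$

*The empirical distribution of the numbers $1/\theta_k$ converges to the arcsine distribution on $[a,b]$.*

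*Proof.* We first reduce the iteration to a perturbation of $G$, then show that the directions are equidistributed, and finally compute the rate.

(i) We use $r$ as a local coordinate on the feasible set. The derivative of $\theta\mapsto f(x-\theta Tr)$ is $-|r|^2+\theta\langle r,\tilde A(r,\theta r)r\rangle$, where

$$\tilde A(r,v)={}^tT(x)\int_0^1F\bigl(x-tT(x)v\bigr)\,dt\;T(x).$$

This matrix is of class $C^1$, and $\tilde A(0,0)=A$. For $0\le\theta\le2/a$, the function $\theta\langle r,\tilde A(r,\theta r)r\rangle/|r|^2$ differs from $\theta\beta(r)$ by $O(|r|)$. The derivatives of the two functions differ by $O(|r|)$ in $\theta$ and by $O(1)$ in $r$. By the implicit function theorem, Step 2 yields

$$\theta=1/\beta(r)+O(|r|),\qquad \nabla\theta=\nabla(1/\beta)+O(1).$$

The decrease of $\phi$ is $\theta|r|^2(1-\omega/2)+O(|r|^3)$, so the step is accepted. The next reduced gradient $\tilde G(r)=\nabla\phi(x_R-\theta r)$ satisfies

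$$\tilde G=G+O(|r|^2),\qquad D\tilde G=DG+O(|r|).$$

For $r\ne0$ we have $G(r)\ne0$, since otherwise $r$ would be proportional to some $e_i$ with $C_{ii}=0$. By (5) and continuity, $|\det DG|\ge|G(r)|^2/|r|^2>0$. Local inversion of $G$, which is uniform by homogeneity, therefore gives $\tilde G=G\circ\chi$ with

$$\chi(r)=r+O(|r|^2),\qquad D\chi=I+O(|r|).$$

Cutting off $\chi(r)-r$ outside a small ball, we make $\chi$ a $C^1$ diffeomorphism of the plane that satisfies the same estimates. If the ball is small enough, then by (1) and (3) the ratio $\mathcal E(G(\chi(r)))/\mathcal E(r)$ stays in a compact subinterval of $(0,1)$. Orbits of $G\circ\chi$ that start near the origin are then orbits of the algorithm, and almost all of them stay in $\Omega$.

The logarithm of the Jacobian of $\chi$ with respect to $\nu=dr/|r|^2$ is $O(|r|)$ in the ball and zero outside. Its sums along orbits are uniformly bounded, because $\mathcal E$ decreases geometrically. Thus, for orbits of $G\circ\chi$, the left side of (7) is at most a constant times the right side, where the backward moves are now $\chi^{-1}\circ\Gamma_j$.

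The last paragraph of the proof of Proposition 2 now applies, with $\mathcal K_{2k}$ replaced by the annulus $e^{-k^2}\le|r|\le1$. This annulus has measure $2\pi k^2$ and eventually contains $r^k$. If $u$ is a smooth function of the direction, then $\mathcal M(u\circ\chi^{-1})=\mathcal Mu+O(|r|)$. We conclude that

$$[\mathcal Mu-u]_k\to0\tag{8}$$

for almost every orbit of the algorithm that starts near $x^*$.

(ii) Write $r=|r|(\cos\vartheta,\sin\vartheta)$ and $\zeta=e^{2i\vartheta}$. Then $\beta=\frac12(a+b)+\eta\zeta+\bar\eta\zeta^{-1}$, with $|\eta|=(b-a)/4>0$. Put $\bar\mu=(\mu_1+\mu_2)/2$ and $\ell=(\mu_2-\mu_1)/2$. In the variable $\zeta$, the map $G$ acts by

$$\mathcal B(\zeta)=\zeta\,\frac{\beta-\bar\mu+\ell\zeta^{-1}}{\beta-\bar\mu+\ell\zeta}.$$

This is a rational function of degree at most three, and $\mathcal B(0)=0$. By Proposition 1, all but two points of the unit circle have three distinct preimages on the circle. Since $\mathcal B$ is an open map, no point of the open disc is sent to the circle. So $\mathcal B$ maps the disc into itself, and $|\mathcal B'(0)|<1$ by the Schwarz lemma.

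In polar coordinates, (5) says that the angular derivative of $\mathcal B$ at a predecessor has modulus $1/p_j$. Hence, for bounded functions $u,v$ of $\zeta$,

$$\int(\mathcal Mu)\,v\,d\vartheta=\int u\,(v\circ\mathcal B)\,d\vartheta.\tag{9}$$

Take $u=\zeta^N$ with $N\ge1$, and $v=\zeta^{-l}$. The right side vanishes unless $1\le l\le N$. For $l=N$, the mean of its integrand is $\overline{\mathcal B'(0)}{}^N$. Thus $\mathcal M\zeta^N$ equals $\overline{\mathcal B'(0)}{}^N\zeta^N$ plus a linear combination of $\zeta,\dots,\zeta^{N-1}$.

By (8) and induction, $[\zeta^N]_k\to0$ for every $N\ge1$. The points $\zeta(r^k)$ are therefore equidistributed. Since $1/\theta_k=\beta(r^k)+o(1)$, the assertion on the step sizes follows.

(iii) By equidistribution, $k^{-1}\log|r^k|$ tends to the mean $I$ of the continuous function $\log|G(s)|$ on the unit circle. For $|s|=1$,

$$\log|G(s)|+\log\frac{|G(s)_1|}{|G(s)|}=\log|s_1|+\log\frac{|\beta(s)-\mu_1|}{\beta(s)}.$$

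By (9) with $u=1$, the map $\mathcal B$ preserves arc length. So the second term on the left and the first on the right have the same mean. Since $a<\mu_1<b$, the classical values of the remaining two integrals give

$$I=\log\frac{b-a}4-2\log\frac{\sqrt a+\sqrt b}2=\log\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

The error $f(x^k)-f(x^*)$ is of the exact order of $|r^k|^2$, which completes the proof. □

**5. Any number of independent variables.** In this section the problem is (Q), with

$$C=c\,e_1{}^te_1-c'\,e_d{}^te_d,\qquad c>0,\quad c'>0.\tag{10}$$

Hypothesis (S) holds. We no longer identify the distribution of the directions, but Proposition 2 constrains it enough to bound the rate.

**5.1. Small curvature.** Proposition 2 yields recursive inequalities for the moments of the inverse step sizes. The intermediate eigenvalues contribute to them with a favorable sign, so that the even moments dominate those of the arcsine distribution.

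THEOREM 2 (Chebyshev rate). *Given $\kappa>1$, $g\in(0,\frac12]$ and $\eta>0$, there is an $\varepsilon_0>0$, independent of $d$, with the following property. Suppose that $\Phi$ has condition number $\kappa$ and that its intermediate eigenvalues are at distance at least $g(\mu_d-\mu_1)$ from $\mu_1$ and $\mu_d$. If $C$ is given by* (10) *with $c+c'\le\varepsilon_0\mu_1$, then the GRG algorithm applied to* (Q) *satisfies*

$$\mathcal R(x^0)\le\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2+\eta\qquad\text{for almost every }x^0.$$

*Proof.* Multiplying $A$ and $\Phi$ by a common factor does not change $G$. We may thus write $\mu_i=\bar\mu+\xi_i$, with $\xi_1=-1$, $\xi_d=1$, $\bar\mu=1/q$ and $q=(\kappa-1)/(\kappa+1)$. Let $\varepsilon=c+c'$, which we take small. The constants implied by $O(\cdot)$ depend only on $\kappa$, $g$ and the degrees of the polynomials involved.

For $|s|=1$ define the following, and extend them as functions homogeneous of degree zero:

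$$t=\sum_i\xi_is_i^2,\qquad v=\sum_i(1-\xi_i^2)s_i^2,\qquad \hat c=cs_1^2-c's_d^2,\qquad y=\beta-\bar\mu=t-\hat c .$$

The intermediate indices satisfy $1-\xi_i^2\ge2g$. Hence

$$2s_1^2=1-t+O(v),\qquad 2s_d^2=1+t+O(v).\tag{11}$$

By (4), $\mathcal My^N$ is the coefficient of $z^{-N-1}$ in the expansion at infinity of $1/\Theta(\bar\mu+z)$, where

$$\Theta(\bar\mu+z)=\Theta_0(z)-\frac{2cs_1^2}{z+1}-\frac{2c's_d^2}{z-1},\qquad \Theta_0(z)=z+t+\hat c-\sum_{1<i<d}\frac{(1-\xi_i^2)s_i^2}{z-\xi_i}.$$

Each coefficient in the expansion of the last sum is at most $v$ in modulus. This is why the constants do not depend on $d$.

Fix an orbit for which Proposition 2 holds for all powers of $y$. Choose a subsequence along which $k^{-1}\log\mathcal E(r^k)$ tends to $\log\mathcal R(x^0)$, the averages $[v]_k$ tend to a limit $\bar v$, and each $[t^N]_k$ tends to a limit $M_N$.

First, $\mathcal My^2-y^2\ge v+4t\hat c\ge v-4\varepsilon$, so that $\bar v\le4\varepsilon$. Next, $\mathcal My^N=(-t)^N+O(v+\varepsilon)$, so that

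$$M_N=O(\varepsilon)\qquad\text{for odd }N.\tag{12}$$

Now let $\varphi(y)=y^{2N}$. Coefficient by coefficient, (11) gives

$$\frac1{\Theta(\bar\mu+z)}=\frac1{\Theta_0(z)}+\frac1{(z+t)^2}\left(\frac{c(1-t)}{z+1}+\frac{c'(1+t)}{z-1}\right)+O\bigl(\varepsilon(v+\varepsilon)\bigr).$$

As in Proposition 1, $1/\Theta_0$ is the Stieltjes transform of a probability distribution, whose mean is $-(t+\hat c)$. By Jensen's inequality, its coefficient of $z^{-2N-1}$ is at least $\varphi(t+\hat c)$. The corresponding coefficient of $(z+t)^{-2}(z\pm1)^{-1}$ is the divided difference $\varphi[-t,-t,\mp1]$. We also have

$$\varphi(t+\hat c)-\varphi(t-\hat c)=\bigl(c(1-t)-c'(1+t)\bigr)\varphi'(t)+O\bigl(\varepsilon(v+\varepsilon)\bigr).$$

Since $\varphi$ is even, these facts combine into

$$\mathcal My^{2N}-y^{2N}\ge c\,\Pi(t)+c'\,\Pi(-t)-O\bigl(\varepsilon(v+\varepsilon)\bigr),$$

where

$$\Pi(t)=(1-t)\bigl(\varphi'(t)+\varphi[t,t,1]\bigr)=\varphi[t,1]-t\varphi'(t)=\sum_{l=0}^{2N-1}t^l-2Nt^{2N}.$$

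We average along the subsequence, use (12) and $\bar v\le4\varepsilon$, and divide by $\varepsilon$. The result is

$$2N\,M_{2N}\ge\sum_{l=0}^{N-1}M_{2l}-O(\varepsilon).$$

The arcsine moments $M^*_{2N}=4^{-N}\binom{2N}N$ satisfy this recurrence with equality and without the error term. By induction,

$$M_{2N}\ge M_{2N}^*-O(\varepsilon).\tag{13}$$

It remains to bound the rate in terms of the moments. For $|s|=1$ we have $\langle s,\Phi s\rangle=\bar\mu+t$ and $\omega=1+O(\varepsilon)$. Also $\mathcal E(s)\le(\bar\mu-t)/(\bar\mu^2-1)$, because $\xi_i^2\le1$. By (3), for every fixed $N_0$,

$$1-\Delta\le q^2\frac{1-t^2}{1-q^2t^2}+O(\varepsilon)\le q^2\exp\Bigl(-\sum_{N=1}^{N_0}\frac{1-q^{2N}}N\,t^{2N}\Bigr)+O(\varepsilon).$$

The exponential is bounded below by a positive constant. Taking logarithms, averaging, and using (13), we obtain

$$\log\mathcal R(x^0)\le2\log q-\sum_{N=1}^{N_0}\frac{1-q^{2N}}N\,M^*_{2N}+O(\varepsilon).\tag{14}$$

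For $0\le x\le1$,

$$\sum_{N\ge1}\frac{M_{2N}^*\,x^N}{N}=2\log\frac{2}{1+\sqrt{1-x}}.$$

As $N_0\to\infty$, the first two terms on the right of (14) therefore tend to

$$2\log\frac q{1+\sqrt{1-q^2}}=\log\rho(\kappa).$$

We choose first $N_0$ and then $\varepsilon_0$. □

**5.2. Curvature of finite size.** In Theorem 2 the admissible curvature depends on $\kappa$. A different argument dispenses with this restriction, at the price of a constant. It rests on the fact that the backward chain is a martingale.

THEOREM 3 (Square-root rate). *Let $C$ be given by* (10), *with $c\le\mu_1/3$ and $c'=\delta\mu_d$, where $0<\delta\le1$. Suppose that $\mu_{d-1}\le(1-g)\mu_d$ with $g>0$. Then the GRG algorithm applied to* (Q) *satisfies*

$$\mathcal R(x^0)\le1-\frac{g^2}{28}\sqrt{\frac\delta\kappa}\qquad\text{for almost every }x^0.$$

The hypotheses give $\frac12\le\omega\le\frac32$, so the standing assumption (1) is automatic when $\sigma<\frac14$.

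*Proof.* Fix a unit vector $s\in\Omega$. Let $r$ equal $\Gamma_j(s)$ with probability $p_j(s)$, and let $\beta=\beta(r)$. Evaluating (4) and its derivative at $\mu_i$ gives

$$\mathsf E(\beta-\mu_i)^{-1}=0,\qquad \mathsf E(\beta-\mu_i)^{-2}=\frac1{\gamma_is_i^2}.$$

By (6), and since $\gamma_d\ge\delta g\mu_d^2$,

$$\mathsf Er=s,\qquad \mathsf Er_d^2=s_d^2+\frac{\mu_d^2}{\gamma_d}\le\frac2{\delta g}.\tag{15}$$

Put $X=\langle r,s\rangle$. Then $\mathsf EX=1$, and

$$X=(1-\omega(r))|r|^2=-\frac{\langle r,Cr\rangle}{\beta}.$$

Consequently $X\le\min(|r|,\frac12|r|^2)$ and $X\le\mu_dr_d^2/\beta$.

If $\beta\le(1-g/2)\mu_d$, the last inequality and (6) give $X\le\mu_d\beta/(\mu_d-\beta)^2\le4/g^2$. Otherwise $0<\beta/(\beta-\mu_i)\le2/g$ for all $i<d$, and (6) gives $X\le|r_d|+2/g$. In both cases

$$X\le|r_d|+4/g^2.\tag{16}$$

Let $n_0=(\mu_1\mathcal E(s))^{1/2}$, so that $n_0\le1$. Since $\mathcal E(r)\ge\mathcal E(s)$, we have $|r|\ge n_0$. For all $x\ge n_0$,

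$$x\ge(1-n_0/4)\min\bigl(x,\tfrac12x^2\bigr)+n_0/2 .$$

This is immediate for $x\ge2$. On $[n_0,2]$ the difference of the two sides is concave, and it is nonnegative at both ends. Hence

$$|r|\ge Y,\qquad\text{where }Y=(1-n_0/4)X+n_0/2\ \text{ and }\ \mathsf EY=1+n_0/4 .$$

By (15) and (16), $Y\le Z=|r_d|+4/g^2+\frac12$, and $(\mathsf EZ^2)^{1/2}\le6/(g^2\sqrt\delta)$.

Consider now the function $V(r)=|r|/(\mu_d\mathcal E(r))^{1/2}$, which is homogeneous of degree zero and at most one. We have $V(s)\,n_0=\kappa^{-1/2}$. Since $0\le1-\sqrt{1-\Delta}\le\sqrt\Delta$,

$$V(r)=V(s)\,|r|\sqrt{1-\Delta(r)}\ \ge\ V(s)\bigl(Y-Z\sqrt{\Delta(r)}\bigr).$$

Taking expectations and using the Cauchy–Schwarz inequality,

$$\mathcal MV-V\ge\frac1{4\sqrt\kappa}-\frac6{g^2\sqrt\delta}\,V\sqrt{\mathcal M\Delta}.$$

By (3), $\Delta\ge\frac34V^2$, so that $V\sqrt{\mathcal M\Delta}\le(\Delta+\mathcal M\Delta)/\sqrt3$. Applying Proposition 2 to $V$ and to $\Delta$, we find that almost everywhere

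$$\liminf_k\,[\Delta]_k\ge\frac{\sqrt3\,g^2}{48}\sqrt{\frac\delta\kappa}\ge\frac{g^2}{28}\sqrt{\frac\delta\kappa}.$$

The inequality of the arithmetic and geometric means gives $\mathcal R(x^0)\le1-\liminf_k[\Delta]_k$. □

**6. Comparison with the Lagrangian step size.** Under (S) we have $a<\mu_1$ and $b>\mu_d$, so $A$ is always worse conditioned than $\Phi$. Nevertheless, the rate of Theorem 1 is better than the natural rate exactly when $b/a<\kappa^2$. The condition number must be squared before the advantage is lost.

As an illustration, take (Q) with $A=\operatorname{diag}(9,1024)$ and $C=\operatorname{diag}(1,-24)$, so that $\Phi=\operatorname{diag}(10,1000)$. The GRG step is always within 12 percent of the Lagrangian step. The formulas give the following values.

| | Ratio | Iterations per digit |
|---|---|---|
| Natural rate (worst case of the Lagrangian step) | $(99/101)^2$ | 57.6 |
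| GRG, from almost every start | $(29/35)^2$ | 6.1 |

The mechanism can be seen for $d=2$. On (Q), the Lagrangian step rotates the gradient by a right angle. It thus preserves $t^2$, and repeats the ratio $q^2(1-t^2)/(1-q^2t^2)$ set by the starting point. The series in (14) shows that the geometric mean of this ratio over all directions is $\rho(\kappa)$. The objective step makes a single orbit visit all directions uniformly, and so realizes this mean when the curvature is small.

Some condition on $C$ is needed. On (Q), the ratio $r_i/r_1$ is multiplied at each step by $(\beta-\mu_i)/(\beta-\mu_1)$. If $A_{11}>(\mu_1+\mu_d)/2$, the direction $e_1$ therefore attracts an open cone of starting points. Their rate is $(1-\mu_1/A_{11})^2$, which is worse than the natural rate. This is the slowdown by systematically short steps described in [8].

**7. Conclusion.** The Lagrangian step size guarantees the natural rate, but that rate is not a limit for the reduced gradient method. When the constraints are curved as described above, the original linesearch on the objective attains rates of Chebyshev order from almost every starting point, while decreasing the objective at every iteration.

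The results are asymptotic, and we give no bound on the time needed for the acceleration to appear. For two independent variables the rate is exact and holds on an open set of nonlinear problems. For more variables we have proved upper bounds only, for the quadratic model, and for a curvature term of the nongeneric form (10). It remains open whether the exact formula of Theorem 1 holds in every dimension under (S), and how much of the acceleration survives curvature along the intermediate eigenvectors.

**REFERENCES**

[1] J. AARONSON, *An Introduction to Infinite Ergodic Theory*, American Mathematical Society, Providence, R.I., 1997.

[2] J. ABADIE AND J. CARPENTIER, *Generalization of the Wolfe reduced gradient method to the case of nonlinear constraints*, Optimization, R. Fletcher, ed., Academic Press, London, 1969, pp. 37–47.

[3] H. AKAIKE, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

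[4] J. M. ALTSCHULER AND P. A. PARRILO, *Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.

[5] K. AZUMA, *Weighted sums of certain dependent random variables*, Tôhoku Math. J., 19 (1967), pp. 357–367.

[6] G. BOOLE, *On the comparison of transcendents, with certain applications to the theory of definite integrals*, Philos. Trans. Roy. Soc. London, 147 (1857), pp. 745–803.

[7] K. VAN DEN DOEL AND U. ASCHER, *The chaotic nature of faster gradient descent methods*, J. Sci. Comput., 51 (2012), pp. 560–581.

[8] D. GABAY AND D. G. LUENBERGER, *Efficiently converging minimization methods based on the reduced gradient*, SIAM J. Control Optim., 14 (1976), pp. 42–61.

[9] R. GU, *Superlinear convergence of cyclic gradient methods with historical Ritz step sizes*, arXiv:2610.32705.

[10] Z. KALOUSEK, *Steepest descent method with random step lengths*, Found. Comput. Math., 17 (2017), pp. 359–422.

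[11] L. PRONZATO, H. P. WYNN AND A. A. ZHIGLJAVSKY, *Dynamical Search*, Chapman & Hall/CRC, Boca Raton, Fla., 2000.

[12] L. PRONZATO AND A. ZHIGLJAVSKY, *Gradient algorithms for quadratic optimization with fast convergence rates*, Comput. Optim. Appl., 50 (2011), pp. 597–617.

[13] M. RAYDAN AND B. F. SVAITER, *Relaxed steepest descent and Cauchy–Barzilai–Borwein method*, Comput. Optim. Appl., 21 (2002), pp. 155–167.

[14] D. YOUNG, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys., 32 (1953), pp. 243–255.

[15] T. YU, *The essential best and average rate of convergence of the exact line search gradient descent method*, arXiv:2305.09140.
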